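# The number of unknowns in conservative LMI and hyperbolic tests for data-based stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Waarde, Camlibel, Eising and Trentelman characterized informativity of noisy data for quadratic stabilization by a linear matrix inequality (LMI) with $n(n+1)/2+1$ scalar unknowns, where $n$ is the state dimension. We determine how far this number can be lowered by tests that are jointly affine in the noise model and the unknowns. One unknown can be dropped. For every full rank data set with at least one input, a second one cannot. This holds even if the LMI is arbitrarily large and is allowed to be conservative by an arbitrary constant factor in the noise level, and even if the quadratic term of the noise model is frozen. When the whole noise model varies, the same bound holds for tests built from arbitrary hyperbolicity cones. In contrast, if only the constant term of a bounded noise model varies, every factor larger than one is attained without unknowns.

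## 1. Introduction

If the noise in a finite set of measurements obeys a quadratic matrix inequality (QMI), then the linear systems that could have produced the measurements are the solutions of a second QMI. The data are informative for quadratic stabilization if one gain stabilizes all these systems with a common quadratic Lyapunov function. LMI characterizations of this property were obtained in [1, 2, 3].

For $n$ states and $m$ inputs, the LMI of [1, Thm. 5.1] has $n(n+1)/2+nm+1$ unknowns. To lower its cost, the gain is eliminated in [1, Thm. 5.3], which leaves the Lyapunov matrix and one scalar. Both conditions can be written as LMI's that are affine in the noise model. This feature allows the noise model to be a decision variable itself, as multipliers are in [4].

It is natural to ask whether the Lyapunov matrix can be removed as well, at least in part. Two devices achieve such reductions in other problems. One is to enlarge the LMI, as in the description of the $k$-ellipse without auxiliary variables [5]. The other is to accept conservatism, for instance by polyhedral approximation or by imposing structure on the Lyapunov matrix.

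We show that these devices fail here, separately and in combination. Fix any data whose state-input matrix has full row rank. Consider a sufficient LMI condition for informativity that is jointly affine in the noise model and the unknowns. If it has fewer than $n(n+1)/2$ unknowns, then for every $\gamma\ge1$ it rejects a noise model under which the data would remain informative after a $\gamma$-fold magnification of the noise. With $n(n+1)/2$ unknowns there is an exact condition. The best achievable conservatism therefore jumps from infinity to one at this number. We also prove the lower bound for hyperbolic programming, and we identify a smaller family of noise models for which conservatism does help.

The bounds on semidefinite lifts in [6, 7, 8, 9] concern the size of the matrices, which is unrestricted here. Section 3.4 compares our arguments with that literature.

Section 2 formulates the problem. Section 3 proves two general lower bounds on the dimension of convex lifts, and Section 4 applies them to data-driven control. Section 5 concludes.

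### 1.1. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with the Loewner order. For $\Pi\in\mathbb S^{q+r}$ with $\Pi_{11}\in\mathbb S^q$, put $\Pi|\Pi_{22}:=\Pi_{11}-\Pi_{12}\Pi_{22}^\dagger\Pi_{21}$. As in [1], the set $\mathbf\Pi_{q,r}$ consists of those $\Pi$ with $\Pi_{22}\le0$, $\ker\Pi_{22}\subseteq\ker\Pi_{12}$ and $\Pi|\Pi_{22}\ge0$. If $E$ has $n$ rows, then $\hat E$ denotes $E$ with $m$ zero rows appended.

The lineality space of a closed convex set $S$ is $\operatorname{lin}S$. Its tangent cone at $z\in S$ is the closure of the cone generated by $S-z$. We put $\pi(x,y):=x$.

A homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $s\mapsto p(se-z)$ has only real roots for every $z$. The points $z$ for which all these roots are nonnegative form its *hyperbolicity cone*. The positive semidefinite cone is an example. A *hyperbolic set* is an affine preimage of a hyperbolicity cone, and a *spectrahedron* is an affine preimage of a positive semidefinite cone. Both classes are closed under finite intersections.

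## 2. Motivation

We work in the setting of [1], with $n,m\ge1$. The system
$$\mathbf x(t+1)=A_s\mathbf x(t)+B_s\mathbf u(t)+\mathbf w(t)$$
is observed for $T$ steps. The states, their successors, the inputs and the unknown noise samples are the columns of $X_-$, $X_+$, $U_-$ and $W_-$. A *noise model* is a matrix $\Phi\in\mathbf\Pi_{n,T}$, and expresses the bound $[I\ \ W_-]\,\Phi\,[I\ \ W_-]^\top\ge0$. Define
$$Z:=\begin{bmatrix}X_-\\U_-\end{bmatrix},\qquad N:=\begin{bmatrix}I&X_+\\0&-Z\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-Z\end{bmatrix}^\top,\tag{2.1}$$
and let $\tilde N$ be the leading $2n\times2n$ block of $N$. The systems explaining the data are
$$\Sigma:=\{[A\ \ B]:\ [I\ \ A\ \ B]\,N\,[I\ \ A\ \ B]^\top\ge0\}.$$

We call a noise model *compatible* if $\Sigma\neq\emptyset$. In that case $N\in\mathbf\Pi_{n,n+m}$ by [1, Sec. 5.1]. The data are *informative for* $\Phi$ if there are $K$ and $P>0$ such that $P-(A+BK)P(A+BK)^\top>0$ on $\Sigma$.

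**Proposition 2.1** ([1, Thm. 5.3(a)]). *Let $\Phi$ be compatible. The data are informative for $\Phi$ if and only if there are $P>0$ and $\beta>0$ such that*
$$P-\beta I\ge N|N_{22},\qquad\begin{bmatrix}P-\beta I&0\\0&-P\end{bmatrix}\ge\tilde N.\tag{2.2}$$

The first inequality is equivalent to $\operatorname{diag}(P-\beta I,0)\ge N$. Hence (2.2) is an LMI test in the parameter $\Phi$, in the following sense.

**Definition 2.2.** A *hyperbolic test with $k$ unknowns* in a parameter $x$ is a finite list of constraints $F_i(x,y)\in\Lambda_i$ or $F_i(x,y)\in\operatorname{int}\Lambda_i$. Here $y\in\mathbb R^k$, each $F_i$ is affine in $(x,y)$, and each $\Lambda_i$ is a hyperbolicity cone. It is an *LMI test* if every $\Lambda_i$ is a positive semidefinite cone. The test *accepts* $x$ if some $y$ satisfies all constraints.

To measure conservatism, put
$$\Phi^\gamma:=\Phi+(\gamma^2-1)\operatorname{diag}(\Phi|\Phi_{22},0),\qquad\gamma\ge1.$$
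This dilates the set of admissible noise matrices by the factor $\gamma$ about its center. For example, the energy bound $W_-W_-^\top\le\Phi_{11}$ becomes $W_-W_-^\top\le\gamma^2\Phi_{11}$.

**Definition 2.3.** Fix the data and an affine space $\mathcal P\subseteq\mathbb S^{n+T}$. A test in the parameter $\Phi\in\mathcal P$ is *$\gamma$-tight on $\mathcal P$* if, for every compatible $\Phi\in\mathcal P$,
$$\text{the data are informative for }\Phi^\gamma\ \Longrightarrow\ \Phi\text{ is accepted}\ \Longrightarrow\ \text{the data are informative for }\Phi.$$

The coefficients and the size of the test may depend on the data, on $\mathcal P$ and on $\gamma$ in any way. We consider three families:

- $\mathcal P_3$, in which all three blocks $\Phi_{11}$, $\Phi_{12}$, $\Phi_{22}$ vary;
- $\mathcal P_2$, in which $\Phi_{22}$ is frozen at a matrix $\Phi_{22}^0<0$;
- $\mathcal P_1$, in which $\Phi_{12}$ is frozen as well.

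Varying $\Phi_{12}$ moves the center of $\Sigma$, so it plays the role of varying the underlying system. An LMI that is affine in $N$ and the unknowns gives a test on each family.

The case $n=m=1$ shows why conservatism may not help. Let $(a,c)$ encode a disc of systems with center $(a,0)$ and radius $\sqrt{a^2-c}$. The parabola $c=a^2$ corresponds to exact data. All its points are limits of exact data of controllable systems, so they lie in the closure of the accepted set. A $\gamma$-tight test tolerates some noise at $a=0$, but none at $a>1$. Thus the parabola follows the boundary of this closure and then enters its interior. This is impossible for a spectrahedron, so one unknown is needed. Our task is to show that in dimension $n$ this obstruction occurs in $n(n+1)/2$ independent directions.

## 3. Lower bounds on the dimension of convex lifts

In this section the parameter $x$ ranges over $\mathbb R^d$. The standard facts that we use are collected in Appendix A.

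### 3.1. Basic properties

We first show that closing the accepted set costs no unknowns.

**Lemma 3.1.** *Let $C$ be the closure of the set accepted by an LMI test (respectively, a hyperbolic test) with $k$ unknowns. If $C$ has nonempty interior, then $C=\pi(S)$ for a spectrahedron (respectively, a hyperbolic set) $S\subseteq\mathbb R^d\times\mathbb R^{k'}$ with nonempty interior and $k'\le k$.*

*Proof.* Making all constraints nonstrict gives a set $S$ of the required class with $\overline{\pi(S)}=C$. Indeed, if $z_0$ satisfies the original constraints and $z\in S$, then the whole segment $[z_0,z)$ satisfies them. Among all sets of the class with $\overline{\pi(S)}=C$, choose one with the fewest unknowns.

If $S$ had empty interior, it would satisfy a nontrivial affine equation. This equation would involve $y$, since $C$ has nonempty interior, and we could eliminate an unknown.

If $S$ had a recession direction $(0,\bar y)\ne0$, then $\overline{S+\mathbb R(0,\bar y)}$ would belong to the same class by Lemma A.1, and its projection would have closure $C$. Restricting $y$ to $\bar y^\perp$ would again eliminate an unknown. So there is no such direction, and $\pi(S)$ is closed by [10, Thm. 9.1]. ∎

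Let $S\subseteq\mathbb R^d\times\mathbb R^k$ be convex and $C=\pi(S)$. We call an affine map $\chi:\mathbb R^2\to\mathbb R^d$ a *probe* for $C$ if
$$\chi(a,a^2)\in C\ \text{ for all }a\in\mathbb R,\qquad\chi(0,-\eta)\in C\ \text{ for some }\eta>0.$$
The freedom in the unknowns above a probe is recorded by
$$\mathcal Y(\chi):=\{y-y':\ (\chi(a,c),y)\in S\text{ and }(\chi(a,c),y')\in S\text{ for some }(a,c)\}.$$
Finally, put $\tau_\lambda(a,c):=\lambda^2-2a\lambda+c$. The zero set of $\tau_\lambda$ is the tangent to the parabola at $(\lambda,\lambda^2)$.

**Lemma 3.2.** *Let $\chi$ be a probe for $C=\pi(S)$, and let $S'\supseteq S$ be a hyperbolic set. Suppose that for infinitely many $\lambda$ we have $\tau_\lambda(a,c)\ge0$ whenever $\chi(a,c)\in\pi(S')$. Then $(0,y)\notin\operatorname{lin}S'$ for some $y\in\mathcal Y(\chi)$.*

*Proof.* The convex set $\Omega:=\chi^{-1}(C)$ contains $(\pm1,1)$ and $(0,-\eta)$, so it has the origin in its interior.

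Suppose that the conclusion fails. For $(a,c)\in\Omega$, all points of $S$ above $\chi(a,c)$ then have the same class modulo $\operatorname{lin}S'$. Since $S$ is convex, this class respects convex combinations, so it is an affine function on $\Omega$. Choose points of $S$ above the images of three affinely independent points of $\Omega$, and interpolate them by an affine map $\psi:\mathbb R^2\to\mathbb R^{d+k}$. Then
$$\pi\circ\psi=\chi,\qquad\psi(\Omega)\subseteq S+\operatorname{lin}S'\subseteq S'.$$

Hence $\Omega':=\psi^{-1}(S')$ is a hyperbolic set containing $\Omega$. For infinitely many $\lambda$, the function $\tau_\lambda$ is nonnegative on $\Omega'$ and vanishes at $(\lambda,\lambda^2)\in\Omega$. These points lie on the boundary of $\Omega'$. Let $f$ be the polynomial that Lemma A.1(a) provides for $\Omega'$. Then $f(a,a^2)$ has infinitely many zeros, so $f(0,0)=0$. This is impossible at an interior point. ∎

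### 3.2. A lower bound for linear matrix inequalities

The hypotheses of the next two theorems only require $C$ to contain certain points and to satisfy certain inequalities. This is what makes them applicable to conservative tests.

**Theorem 3.3.** *Let $S\subseteq\mathbb R^d\times\mathbb R^k$ be a spectrahedron with nonempty interior, and let $C=\pi(S)$. Suppose we are given affine functions $\ell_\lambda$, $\lambda>1$, that are nonnegative on $C$, and probes $\chi_q$ for $C$, indexed by the monic real polynomials $q$ of degree $n-1$. Assume that their coefficients are polynomial in $\lambda$ and in the coefficients of $q$, respectively, and that*
$$\ell_\lambda\circ\chi_q=q(\lambda)^2\,\tau_\lambda.\tag{3.1}$$
*Then $k\ge n(n+1)/2$.*

*Proof.* By Lemma A.1(d), we can write $S=\{(x,y):F(x,y)\ge0\}$, where $F(x,y)=F_0(x)+F_1(y)$ is positive definite somewhere and $F_1$ is linear. By (3.1), the minimum of $\ell_\lambda$ on $C$ is zero. Semidefinite duality therefore gives a square matrix $V(\lambda)$ with
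$$\ell_\lambda(x)=\operatorname{tr}\big(V(\lambda)^\top F(x,y)V(\lambda)\big)\quad\text{for all }(x,y).\tag{3.2}$$
We choose $V$ semialgebraic, and hence real analytic on some open interval $J\subseteq(1,\infty)$.

If $q(\lambda)=0$, then (3.1) and (3.2) show that $F(x,y)V(\lambda)=0$ at all points of $S$ above $\chi_q(\mathbb R^2)$. Subtracting two such equations gives
$$q(\lambda)=0,\quad y\in\mathcal Y(\chi_q)\quad\Longrightarrow\quad F_1(y)V(\lambda)=0.\tag{3.3}$$

Next, we claim that for every $q$ there is a $y\in\mathcal Y(\chi_q)$ such that
$$(s,t)\mapsto V(s)^\top F_1(y)V(t)\ \text{ is not identically zero on }J\times J.\tag{3.4}$$
Among the columns of the matrices $V(\lambda)$, $\lambda\in J$, select a basis of their joint span and collect it in a matrix $G$. The spectrahedron $S':=\{(x,y):G^\top F(x,y)G\ge0\}$ contains $S$. By (3.2), each $\ell_\lambda$ with $\lambda\in J$ is nonnegative on $\pi(S')$. Since $q$ has finitely many roots, Lemma 3.2 applies. It yields $y\in\mathcal Y(\chi_q)$ with $G^\top F_1(y)G\ne0$, which proves (3.4).

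For $1\le i\le j\le n$, let $\mathcal G_{ij}$ be the set of $(\lambda_1,\dots,\lambda_n)\in J^n$ for which there are $q$ and $y\in\mathcal Y(\chi_q)$ such that $q(\lambda_l)=0$ for all $l\notin\{i,j\}$, and
$$V(\lambda_i)^\top F_1(y)V(\lambda_j)\ne0\ \text{ if }i<j,\qquad F_1(y)V(\lambda_i)\ne0\ \text{ if }i=j.\tag{3.5}$$
This set is semialgebraic. It is also dense in $J^n$. To see this, fix the at most $n-1$ numbers $\lambda_l$ with $l\notin\{i,j\}$, choose $q$ vanishing at all of them, and take $y$ from (3.4). By analyticity, (3.5) holds for a dense set of values of the remaining coordinates.

Each $\mathcal G_{ij}$ thus contains a dense open subset of $J^n$, so these sets have a common point. Fix one, and denote the corresponding vectors by $y_{ij}$. We show that they are linearly independent.

Suppose that $\sum_{i\le j}c_{ij}y_{ij}=0$. For fixed $i<j$, apply the map $y\mapsto V(\lambda_i)^\top F_1(y)V(\lambda_j)$. Every other index pair omits $i$ or $j$, so its term vanishes by (3.3) and the symmetry of $F_1(y)$. Hence $c_{ij}=0$ by (3.5). Applying $y\mapsto F_1(y)V(\lambda_i)$ to the remaining sum gives $c_{ii}=0$. So $\mathbb R^k$ contains $n(n+1)/2$ independent vectors. ∎

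### 3.3. A lower bound for sets with hyperbolic tangent cones

The preceding proof compresses a matrix to a subspace, an operation that is not available for general hyperbolicity cones. With a richer family of inequalities, tangent cones can be used instead.

**Theorem 3.4.** *Let $S\subseteq\mathbb R^d\times\mathbb R^k$ be a closed convex semialgebraic set whose tangent cones are all hyperbolic sets, and let $C=\pi(S)$. Suppose we are given affine functions $\ell_{\lambda,v}$, for $\lambda>1$ and $v\in\mathbb R^n$, that are nonnegative on $C$, and probes $\chi_u$ for $C$, for $u\in\mathbb R^n$. Assume that their coefficients are polynomial in $(\lambda,v)$ and in $u$, respectively, and that*
$$\ell_{\lambda,v}\circ\chi_u=(u^\top v)^2\,\tau_\lambda.\tag{3.6}$$
*Then $k\ge n(n+1)/2$.*

*Proof.* For $v\in\mathbb R^n$, define
$$S_v:=\{(x,y)\in S:\ \ell_{\lambda,v}(x)=0\text{ for all }\lambda>1\}.$$
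If $u^\top v=0$, this convex set contains all points of $S$ above $\chi_u(\mathbb R^2)$. In particular it is nonempty. Let $\mathcal N_v$ be the set of affine functions that are nonnegative on $S$ and zero on $S_v$, and let $z_v$ be a relative interior point of $S_v$. An affine function that is nonnegative on $S$ belongs to $\mathcal N_v$ exactly when it vanishes at $z_v$. Therefore
$$S'_v:=\{z:\ g(z)\ge0\text{ for all }g\in\mathcal N_v\}$$
is a translate of the tangent cone of $S$ at $z_v$, and is a hyperbolic set.

All functions $\ell_{\lambda,v}\circ\pi$ belong to $\mathcal N_v$. Applying Lemma 3.2 to $S'_v$, we obtain
$$u^\top v\ne0\quad\Longrightarrow\quad g(0,y)\neq g(0,0)\ \text{ for some }g\in\mathcal N_v,\ y\in\mathcal Y(\chi_u).\tag{3.7}$$
In particular $k\ge1$, which settles the case $n=1$. Let $n\ge2$.

Choose functions $g_{1,v},\dots,g_{d+k+1,v}\in\mathcal N_v$ that span the linear span of $\mathcal N_v$. Also choose $k$ pairs $z_j(u),z_j'(u)\in S$, each pair lying above a common point of $\chi_u(\mathbb R^2)$, whose differences span $\{0\}\times\operatorname{span}\mathcal Y(\chi_u)$. We make these choices semialgebraically. They are then analytic for $v$ and $u$ in dense open sets $\mathcal V$ and $\mathcal U$.

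The vectors orthogonal to some nonzero element of $\mathcal V$ form a set with nonempty interior. Hence there are nonzero $u_0\in\mathcal U$ and $v_0\in\mathcal V$ with $u_0^\top v_0=0$. By (3.7), for some $i$ and $j$ the analytic function
$$f(u,v):=g_{i,v}(z_j(u))-g_{i,v}(z_j'(u))$$
is not identically zero on a small ball around $(u_0,v_0)$. Since $z_j(u)-z_j'(u)\in\{0\}\times\mathbb R^k$, every matrix of the form $[f(u_r,v_s)]_{r,s}$ has rank at most $k$.

Both terms of $f$ are nonnegative and vanish on the hypersurface $u^\top v=0$, so their gradients vanish there too. Near $(u_0,v_0)$ we can use $u^\top v$ as one of the analytic local coordinates. Expanding in this coordinate gives
$$f(u,v)=(u^\top v)^e\,h(u,v),\qquad e\ge2,$$
where $h$ is analytic and not identically zero on the hypersurface. After moving $(u_0,v_0)$ slightly along the hypersurface, we may assume $h(u_0,v_0)\ne0$.

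For $\alpha,\alpha'\in\mathbb R$ and vectors $w,w'$ orthogonal to both $u_0$ and $v_0$, consider the curves
$$u(\epsilon):=u_0+\epsilon w+\epsilon^2\alpha v_0,\qquad v(\epsilon):=v_0+\epsilon w'+\epsilon^2\alpha'u_0.$$
They satisfy $u(\epsilon)^\top v(\epsilon)=\epsilon^2u(1)^\top v(1)$, and hence
$$\lim_{\epsilon\to0}\epsilon^{-2e}f(u(\epsilon),v(\epsilon))=h(u_0,v_0)\,\big\langle u(1)^{\otimes e},v(1)^{\otimes e}\big\rangle.\tag{3.8}$$
Each of $u(1)$ and $v(1)$ ranges over an affine hyperplane that misses the origin. The $e$-th tensor powers of the points of such a hyperplane span the space of symmetric tensors, which has dimension $M:=\binom{n+e-1}{e}$.

We can therefore choose $M$ curves of each kind for which the limits (3.8) form a nonsingular matrix. For small $\epsilon\neq0$, the matrix $[f(u_r(\epsilon),v_s(\epsilon))]$ is then nonsingular as well. Consequently $k\ge M\ge n(n+1)/2$. ∎

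By Lemma A.1(b), the hypothesis on $S$ holds for hyperbolic sets with nonempty interior. It also holds for strictly feasible systems that combine hyperbolic constraints with convex polynomial inequalities, because the latter contribute only half-spaces to the tangent cones.

### 3.4. Comparison with related work

*Rigid convexity.* Helton and Vinnikov [11] showed that the algebraic boundary of a spectrahedron is severely restricted. The last step of Lemma 3.2 uses one such restriction, which separates $k=0$ from $k\ge1$. Theorems 3.3 and 3.4 amplify it to a bound that is quadratic in $n$.

*Semidefinite lifts.* Identity (3.2) is the dual half of the cone factorization of Gouveia, Parrilo and Thomas [6]. Lower bounds on the size of lifts are surveyed in [7]; see [9] for recent results. Averkov [8] bounds block sizes using polynomials with prescribed zeros, and our choice of $q$ in (3.5) is similar in spirit. Generic regularity of semialgebraic certificates is the tool with which Scheiderer [12] and Fawzi [13] prove that certain sets have no semidefinite lift; see [14] for another approach to such results. These works concern the size or the existence of a lift. Here a small exact lift exists, and we count the unknowns of all lifts, exact or approximate.

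*Hyperbolic programming.* Tangent cones of hyperbolicity cones are studied in [15, 16]. The recent preprint [17] reports hyperbolicity cones without any semidefinite lift, so hyperbolic tests cannot be presumed to reduce to LMI tests. We do not use that result.

## 4. Applications to data-driven control

### 4.1. Removing one unknown

We begin with a small improvement of Proposition 2.1. It needs no rank condition on the data.

**Theorem 4.1.** *Let $\Phi$ be compatible. The data are informative for $\Phi$ if and only if there is a $P\in\mathbb S^n$ such that*
$$\begin{bmatrix}P&0\\0&0\end{bmatrix}\ge N,\qquad\begin{bmatrix}P&0\\0&-P\end{bmatrix}>\tilde N.\tag{4.1}$$

*Proof.* The first inequality is equivalent to $P\ge N|N_{22}$, and $N|N_{22}\ge0$. If $(P,\beta)$ solves (2.2), then $P-\frac\beta2I$ solves (4.1). Conversely, if $P$ solves (4.1), then $P\ge0$, and $(P+\beta I,\beta)$ solves (2.2) for all small $\beta>0$. ∎

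### 4.2. Tests with bounded conservatism

The following theorem is our main result.

**Theorem 4.2.** *Let $n,m\ge1$, let $Z$ have full row rank, and let $1\le\gamma<\infty$.*

*(a) Every LMI test that is $\gamma$-tight on $\mathcal P_2$ has at least $n(n+1)/2$ unknowns.*

*(b) Every hyperbolic test that is $\gamma$-tight on $\mathcal P_3$ has at least $n(n+1)/2$ unknowns.*

*In both cases the bound is attained by (4.1), which is $1$-tight.*

To prepare the proof, we change the parameter from $\Phi$ to $N$. In case (b), let $\Phi_{22}^0$ be any negative definite matrix. Choose $Z_\perp\in\mathbb R^{(T-n-m)\times T}$ with $Z_\perp\Phi_{22}^0Z^\top=0$ and $Z_\perp\Phi_{22}^0Z_\perp^\top=-I$. The matrix $H$ below is then nonsingular, and we define
$$H:=\begin{bmatrix}I&X_+\\0&-Z\\0&Z_\perp\end{bmatrix},\qquad\Phi(N):=H^{-1}\begin{bmatrix}N&0\\0&-I\end{bmatrix}H^{-\top}.$$
The map $N\mapsto\Phi(N)$ is an affine right inverse of (2.1). Since $H$ is block upper triangular with leading block $I$, it has two further properties:

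- If $N_{22}<0$, then $\Phi(N)_{22}<0$ and $\Phi(N)|\Phi(N)_{22}=N|N_{22}$.
- If $N_{22}=Z\Phi_{22}^0Z^\top$, then $\Phi(N)\in\mathcal P_2$.

In case (a), let $\mathcal A$ be the affine space of all $N$ with $N_{22}=Z\Phi_{22}^0Z^\top$. In case (b), let $\mathcal A:=\mathbb S^{2n+m}$. Substituting $\Phi(N)$ into a given $\gamma$-tight test produces a test in $N\in\mathcal A$, of the same type and with the same unknowns. Let $C\subseteq\mathcal A$ be the closure of its accepted set. This set is convex.

Every $N$ with $N_{22}<0$ has the form
$$N(\Theta,D,Q):=\begin{bmatrix}Q&0\\0&0\end{bmatrix}-\begin{bmatrix}\Theta\\-I\end{bmatrix}D\begin{bmatrix}\Theta\\-I\end{bmatrix}^\top,$$
with $D=-N_{22}$ and $Q=N|N_{22}$. If $Q\ge0$, then $\Phi(N)$ is compatible and
$$\Sigma=\{\Theta':\ (\Theta'-\Theta)D(\Theta'-\Theta)^\top\le Q\}.\tag{4.2}$$
Passing to $\Phi(N)^\gamma$ replaces $Q$ by $\gamma^2Q$ in (4.2).

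The next lemma supplies points of $C$. It expresses that small noise confined to the kernel of the nominal state matrix is harmless, however weakly the other modes are actuated.

**Lemma 4.3.** *Let $E\in\mathbb R^{n\times r}$ have full column rank, where $0\le r\le n$, and let $A_0E=0$. Let $D>0$ and $\eta\ge0$ satisfy $\gamma^2\eta\,\hat E^\top D^{-1}\hat E<I$. If $N([A_0\ \ B_0],D,\eta EE^\top)$ belongs to $\mathcal A$, then it belongs to $C$.*

*Proof.* Complete the columns of $E$ to a basis of $\mathbb R^n$. In this basis,
$$A_0=\begin{bmatrix}0&A_{12}\\0&A_{22}\end{bmatrix},\qquad B_0=\begin{bmatrix}B_1\\B_2\end{bmatrix}.$$
Controllable pairs are dense because $m\ge1$, and $C$ is closed. We may therefore assume that $(A_{22},B_2)$ is controllable. Choose $K=[0\ \ K_2]$ such that $A_{22}+B_2K_2$ is nilpotent.

By (4.2), the systems belonging to the magnified noise model are $[A_0\ \ B_0]+E\Delta$ with $\Delta D\Delta^\top\le\gamma^2\eta I$. In the chosen basis, their closed-loop matrices are
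$$\begin{bmatrix}\Delta\hat E&*\\0&A_{22}+B_2K_2\end{bmatrix}.$$
Here $\|\Delta\hat E\|^2\le\gamma^2\eta\|\hat E^\top D^{-1}\hat E\|<1$, and the block $*$ is bounded uniformly in $\Delta$.

Change the last $n-r$ basis vectors so that the nilpotent block has norm less than one. Then rescale them by a common factor so that $*$ becomes uniformly small. All closed-loop matrices now have norm less than one, so they share a quadratic Lyapunov function. The data are informative for the magnified model, and the test accepts. ∎

For $\lambda>1$ and $v\in\mathbb R^n$, define
$$\ell_{\lambda,v}(N):=-\begin{bmatrix}v\\\lambda\hat v\end{bmatrix}^\top N\begin{bmatrix}v\\\lambda\hat v\end{bmatrix}.$$
Direct computation gives
$$\ell_{\lambda,v}(N(\Theta,D,Q))=(\Theta^\top v-\lambda\hat v)^\top D\,(\Theta^\top v-\lambda\hat v)-v^\top Qv.\tag{4.3}$$
These functions express the Hautus condition for stabilizability. Although Definition 2.3 says nothing about incompatible models, they are nonnegative on all of $C$.

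**Lemma 4.4.** *The set $C$ has nonempty interior in $\mathcal A$, and $\ell_{\lambda,v}\ge0$ on $C$ for all $\lambda>1$ and $v\in\mathbb R^n$.*

*Proof.* By Lemma 4.3 with $r=0$, the set $C$ contains all $N(\Theta,D,0)\in\mathcal A$ with $D>0$. Their blocks are $-\Theta D\Theta^\top$, $\Theta D$ and $-D$. Comparing terms of degree two, one and zero in $\Theta$ shows that no nonzero affine function on $\mathcal A$ vanishes at all these points. This proves the first claim.

For the second, suppose that $\ell_{\lambda,v}(N_1)<0$ for some $N_1\in C$, where $\|v\|=1$. Let the columns of $E$ form a basis of $v^\perp$, and put
$$\Theta:=[\lambda vv^\top\ \ 0],\qquad N_0:=N(\Theta,-Z\Phi_{22}^0Z^\top,\eta EE^\top).$$
For small $\eta>0$, we have $N_0\in C$ by Lemma 4.3, and $\ell_{\lambda,v}(N_0)=0$ by (4.3).

Consider $N_t:=(1-t)N_0+tN_1\in C$. We have
$$[I\ \ \Theta]\,N_t\,[I\ \ \Theta]^\top=(1-t)\eta EE^\top+t\,[I\ \ \Theta]\,N_1\,[I\ \ \Theta]^\top.$$
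The kernel of $EE^\top$ is spanned by $v$, and the quadratic form of the last term takes the value $-t\,\ell_{\lambda,v}(N_1)>0$ at $v$. Hence, for small $t>0$, the matrix $N=N_t$ satisfies
$$N_{22}<0,\qquad[I\ \ \Theta]\,N\,[I\ \ \Theta]^\top>0,\qquad\ell_{\lambda,v}(N)<0.$$

These strict inequalities also hold at some nearby accepted $N$. The first two imply $N|N_{22}>0$, so $\Phi(N)$ is compatible and the data are informative for it.

On the other hand, [1, Lem. 4.5] states the following. If $N\in\mathbf\Pi_{n,n+m}$, $v\ne0$, and the quadratic form of $N$ is nonnegative at $(v,w)$, then $w=[A\ \ B]^\top v$ for some $[A\ \ B]\in\Sigma$. Taking $w=\lambda\hat v$, we obtain a system in $\Sigma$ with $v^\top A=\lambda v^\top$ and $v^\top B=0$. It is not stabilizable, which contradicts informativity. ∎

*Proof of Theorem 4.2.* Attainment follows from Theorem 4.1. For the lower bounds, Lemmas 3.1 and 4.4 give $C=\pi(S)$, where $S$ has nonempty interior and no more unknowns than the test. The set $S$ is a spectrahedron in case (a) and a hyperbolic set in case (b). It remains to construct the probes.

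(a) Put $D:=-Z\Phi_{22}^0Z^\top$, let $e_n$ be the last unit vector of $\mathbb R^n$, and define
$$\kappa:=\hat e_n^\top D\hat e_n>0,\qquad\zeta(\lambda):=(1,\lambda,\dots,\lambda^{n-1})^\top.$$
We identify a monic polynomial $q$ of degree $n-1$ with its coefficient vector, so that $q(\lambda)=\zeta(\lambda)^\top q$. Let $A_q$ be the companion matrix of $\lambda q(\lambda)$, determined by
$$\zeta(\lambda)^\top A_q=\lambda\zeta(\lambda)^\top-\lambda q(\lambda)e_n^\top.$$
Since $e_n^\top q=1$, this identity gives $A_qq=0$. Define
$$\chi_q(a,c):=N\big([A_q+a\,qe_n^\top\ \ \ 0],\ D,\ \kappa(a^2-c)qq^\top\big).$$
The two terms that are quadratic in $a$ cancel, so $\chi_q$ is an affine map into $\mathcal A$.

Lemma 4.3 with $r=0$ gives $\chi_q(a,a^2)\in C$. With $E=q$, it gives $\chi_q(0,-\eta)\in C$ for small $\eta>0$. Thus $\chi_q$ is a probe. By (4.3),
$$\kappa^{-1}\ell_{\lambda,\zeta(\lambda)}(\chi_q(a,c))=(\lambda-a)^2q(\lambda)^2-(a^2-c)q(\lambda)^2=q(\lambda)^2\tau_\lambda(a,c).$$
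Theorem 3.3, with $\ell_\lambda:=\kappa^{-1}\ell_{\lambda,\zeta(\lambda)}$, proves (a).

(b) For $u\in\mathbb R^n$, define
$$\chi_u(a,c):=-\begin{bmatrix}c\,uu^\top&-a\,u\hat u^\top\\-a\,\hat uu^\top&\hat u\hat u^\top\end{bmatrix}=\lim_{\delta\downarrow0}N\big([aI\ \ 0],\ \hat u\hat u^\top+\delta I,\ (a^2-c)uu^\top\big).$$
These maps satisfy (3.6). Since $C$ is closed, Lemma 4.3 with $r=0$ gives $\chi_u(a,a^2)\in C$. In particular, the constant map $\chi_0$ is a probe.

For $u\ne0$ we have $\hat u^\top(\hat u\hat u^\top+\delta I)^{-1}\hat u<1$. Lemma 4.3 with $E=u$ and $A_0=0$ therefore gives $\chi_u(0,-\gamma^{-2})\in C$. Hence every $\chi_u$ is a probe, and Theorem 3.4 proves (b). ∎

### 4.3. Noise models in which only the constant term varies

For $\gamma>1$, the family $\mathcal P_2$ in Theorem 4.2(a) cannot be replaced by $\mathcal P_1$.

**Proposition 4.5.** *For all data and every $\gamma>1$, there is a system of linear inequalities without unknowns that is $\gamma$-tight on $\mathcal P_1$.*

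*Proof.* Use $R:=\Phi|\Phi_{22}$ as an affine coordinate on $\mathcal P_1$. Then $N|N_{22}=R-R_0$ for a constant matrix $R_0$. The Schur complement $\Phi|\Phi_{22}$ is the largest value of $[I\ \ W]\Phi[I\ \ W]^\top$, and $N|N_{22}$ is one of these values [1, Sec. 3]. Hence $R_0\ge0$, and the model is compatible exactly when $R\ge R_0$.

Let $\mathcal E$ be the set of $R\in\mathbb S^n$ for which (4.1) is feasible. It is convex and closed under decreasing $R$. It is open, because a slight increase of $P$ makes $P\ge R-R_0$ strict. It is bounded above, because $R-R_0\le P<-X_-\Phi_{22}^0X_-^\top$.

If $R_0\notin\mathcal E$, the test that rejects everything is $\gamma$-tight. Otherwise, consider the compact set $\mathcal K:=\{R\ge R_0:\gamma^2R\in\overline{\mathcal E}\}$. For $R\in\mathcal K$,
$$R\le\gamma^{-2}(\gamma^2R)+(1-\gamma^{-2})R_0\in\mathcal E.$$
So $\mathcal K$ is a compact subset of the open convex set $\mathcal E$. Some polytope lies between the two, and its inequalities form the required test. ∎

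## 5. Conclusions

We have determined the least number of unknowns in tests for data-based quadratic stabilization that are jointly affine in the noise model and the unknowns. For full rank data it equals $n(n+1)/2$, one less than in [1, Thm. 5.3], whatever constant factor of conservatism is allowed (Theorems 4.1 and 4.2). For LMI tests this holds with the quadratic term of the noise model frozen, and for hyperbolic tests it holds when the whole model varies. If only the constant term varies, conservatism removes all unknowns (Proposition 4.5).

The lower bounds count unknowns and do not bound running time. They do not cover conditions in which the varying part of the noise model enters nonaffinely or multiplies unknowns. They also require one factor $\gamma$ for all compatible models, including those centered near unstabilizable systems. We do not know whether Theorem 4.2(b) holds on $\mathcal P_2$.

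## Appendix A. Facts from convex and real algebraic geometry

We use the following properties of semialgebraic sets [18]:

- Sets defined by first-order formulas over the reals are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is real analytic on a dense open subset.
- A dense semialgebraic subset of an open semialgebraic set contains a dense open subset.

We use semidefinite duality in the following form [7]. If an affine symmetric matrix function $F$ is positive definite somewhere, and an affine function $\ell$ has minimum zero on $\{F\ge0\}$, then $\ell=\operatorname{tr}(FY)$ for some $Y\ge0$.

Finally, let $\Lambda$ be the hyperbolicity cone of $p$.

- **(H1)** The cone $\Lambda$ is closed and convex. The polynomial $p$ vanishes on its boundary and nowhere in its interior, and is hyperbolic with respect to every interior point, with the same cone [19, 20].
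- **(H2)** Every face of $\Lambda$ is a hyperbolicity cone in its linear span [20, 21].
- **(H3)** Every tangent cone of $\Lambda$ is a hyperbolicity cone [15, 16].

**Lemma A.1.** *Let $S$ be a hyperbolic set with nonempty interior.*

*(a) Some polynomial vanishes on the boundary of $S$ and nowhere in its interior.*

*(b) The tangent cones of $S$ are hyperbolic sets.*

*(c) If $w$ is a recession direction of $S$, then $\overline{S+\mathbb Rw}$ is a hyperbolic set.*

*(d) If $S$ is a spectrahedron, then it is defined by a strictly feasible LMI, and the set in (c) is a spectrahedron.*

*Proof.* Write $S=\{z:b+Lz\in\Lambda\}$ with $L$ linear. The cone
$$\tilde S:=\{(s,z):\ s\ge0,\ sb+Lz\in\Lambda\}$$
has nonempty interior and is a linear preimage of the hyperbolicity cone $[0,\infty)\times\Lambda$. Consider the smallest face of the latter cone that contains the image of $\tilde S$. The linear map takes its values in the span of this face and meets its relative interior. By (H1) and (H2), $\tilde S$ is a hyperbolicity cone.

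Setting $s=1$ in its polynomial proves (a). The slices $s=1$ of the tangent cones of $\tilde S$ at $(1,z)$ and at $(0,w)$ are, respectively, the tangent cone of $S$ at $z$ translated by $z$, and $\overline{S+\mathbb Rw}$. So (b) and (c) follow from (H3).

For (d), let $S=\{F\ge0\}$. The kernel of $F$ at an interior point of $S$ lies in the kernel of every $F(z)$. Compressing to its orthogonal complement makes $F$ strictly feasible. Now let the columns of $G$ form a basis of the kernel of $F(w)-F(0)\ge0$. The spectrahedron $\{G^\top FG\ge0\}$ contains $S+\mathbb Rw$. Its strictly feasible points are dense in it, and each such point $z$ satisfies $F(z+tw)>0$ for large $t$. Hence it equals $\overline{S+\mathbb Rw}$. ∎
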